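# Interior Superconvergence of an HDG Method for Distributed Control of Convection Diffusion PDEs: Calibrated Postprocessing and the Limits of Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy local postprocessing can extract from the hybridizable discontinuous Galerkin (HDG) approximation of degree $k\ge2$ to a distributed convection diffusion control problem. The meshes are quasi-uniform and simplicial, in 2D or 3D, and errors are measured in the interior. The upper bounds require a smooth solution, and either that it vanish near the boundary or that the dual problem be regular.

A procedure that knows the mesh, the data and the discrete solution only within a distance $O(h^\alpha)$ can reach order $2k+1-\alpha(k-1)$ for the state, dual state and control, and order $2k+1-\alpha k$ for the fluxes. No such procedure does better, linear or not, if it tolerates input errors of size $h^M$ for some $M$. This holds even on arbitrarily small perturbations of a uniform mesh.

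The obstruction is missing information about the mesh. After a fixed number of data-independent solves with the HDG matrix, a stencil of radius $O(h)$ gives a pointwise error $O(h^{2k+1}|\log h|)$.

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polyhedral domain, and let $\boldsymbol\beta\in C^\infty(\overline\Omega)^d$ be divergence free. The problem studied here is to minimize

$$J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2,\qquad\gamma>0,\tag{1.1}$$

subject to

$$-\Delta y+\boldsymbol\beta\cdot\nabla y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{1.2}$$

The optimality system consists of (1.2) and

$$-\Delta z-\boldsymbol\beta\cdot\nabla z=y_d-y\ \text{ in }\Omega,\qquad z=0\ \text{ on }\partial\Omega,\qquad u=z/\gamma.\tag{1.3}$$

Hu, Shen, Singler, Zhang and Zheng [1] discretized this system by an HDG method [3] with polynomials of degree $k$. They proved order $k+1$ for $y,z,u$ and the fluxes $\boldsymbol q=-\nabla y$, $\boldsymbol p=-\nabla z$, and asked whether postprocessing yields superconvergence. The journal version [2] obtains order $k+2$ by an element-by-element procedure. This is the usual gain for mixed and HDG methods on general simplicial meshes [4, 5, 6]. The patch-based procedure of [7] has the same order.

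For $k\ge2$, more accuracy is hidden in the discrete solution, since its error has order $2k+1$ in negative norms. On translation invariant meshes, convolution with a kernel of width $O(h)$ turns negative norm accuracy into $L^2$ accuracy [8, 9]. Such filters have been tested on unstructured meshes [10], and part of the gain can be proved there by averaging over a growing number of elements [11, 12]. We know of no result that reaches order $2k+1$ with a bounded stencil on general meshes, and of no lower bound that covers local procedures in general.

We give results of both kinds, for $k\ge2$ and quasi-uniform meshes, on a subdomain $\Omega_0\Subset\Omega$. The upper bounds assume a smooth solution that vanishes near $\partial\Omega$, or a smooth solution and a regular dual problem. Theorem 1 provides a linear postprocessor with a stencil of radius $O(h)$ for which

$$\|y-y^\star\|_{L^\infty(\Omega_0)}+\|z-z^\star\|_{L^\infty(\Omega_0)}+\|u-u^\star\|_{L^\infty(\Omega_0)}=O(h^{2k+1}|\log h|).$$

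Its weights are *calibrated* once per mesh, by solving the HDG system for a fixed number of right-hand sides.

Theorems 2 and 3 show that nonlocal information of some kind is necessary. Consider procedures that see the mesh, the data and the discrete solution only within a distance $O(h^\alpha)$, $0<\alpha\le1$, and that tolerate polynomially small input errors. Their best possible $L^2(\Omega_0)$ orders are exactly

$$2k+1-\alpha(k-1)\ \text{ for }y,z,u,\qquad\qquad 2k+1-\alpha k\ \text{ for }\boldsymbol q,\boldsymbol p.$$

Thus, among such procedures with a bounded number of element layers, the order $k+2$ of [2] is optimal, and the order of the fluxes cannot be raised at all. The same results hold for the HDG method for a single convection diffusion or Poisson equation.

Several ingredients are adapted from earlier work. Local polynomial fitting is standard in recovery methods [13], and Theorem 2 uses the mechanism of [11, 12]. The interior and pointwise estimates are HDG analogues of those of Nitsche and Schatz [14] and Schatz [15]. Calibration is modeled on the corrected polynomials of homogenization theory, and Lemma 7 follows the compactness arguments of [16, 17]. Comparing indistinguishable inputs is the usual source of lower bounds in information-based complexity [18]. The main new construction is Proposition 1. It moves distant vertices so that the local discrete solution imitates that of a different exact solution, up to any prescribed power of $h$.

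Section 2 describes the scheme and the postprocessors. Section 3 contains the theorems and their proofs.

## 2 HDG scheme for the optimal control problem

We write $\|\cdot\|_l$ for the $H^l$ norm, $\|\cdot\|$ for the $L^2$ norm, and $B(x,r)$ for a ball. The pairings $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ are sums over the elements $K$ of a mesh $\mathcal T_h$ and over their boundaries. Throughout, $h$ is small and we assume:

- **(A1)** The meshes are conforming, simplicial and uniformly shape regular, all element diameters are comparable to $h$, and $k\ge2$.
- **(A2)** $\tau_1>\|\boldsymbol\beta\|_{L^\infty}$ is a constant independent of $h$, and $\tau_2=\tau_1-\boldsymbol\beta\cdot\boldsymbol n$.

Constants hidden in $\lesssim$ and $\simeq$ are uniform over such meshes. They may depend on $k,\gamma,\boldsymbol\beta,\tau_1$ and the domains.

### 2.1 The HDG formulation

Let $X_h$ consist of the pairs $w=(w,\widehat w)$ with $w\in\mathcal P^k(K)$ on each element, $\widehat w\in\mathcal P^k(e)$ on each face, and $\widehat w=0$ on $\partial\Omega$. Put $[w]=w-\widehat w$ on $\partial K$. Define $\mathcal Gw\in\mathcal P^k(K)^d$ by

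$$(\mathcal Gw,\boldsymbol r)_K=-(w,\nabla\cdot\boldsymbol r)_K+\langle\widehat w,\boldsymbol r\cdot\boldsymbol n\rangle_{\partial K}\qquad\forall\boldsymbol r\in\mathcal P^k(K)^d.$$

Set $\sigma=\gamma^{-1/2}$, $U=(y,\sigma z)$, $\boldsymbol\beta_1=\boldsymbol\beta$, $\boldsymbol\beta_2=-\boldsymbol\beta$ and $\Sigma U=\sigma(-U_2,U_1)$. The optimality system becomes $\mathcal LU=(f,\sigma y_d)$, where

$$(\mathcal LU)_j=-\Delta U_j+\boldsymbol\beta_j\cdot\nabla U_j+(\Sigma U)_j,\qquad j=1,2.$$

Define

$$a_j(w,v)=(\mathcal Gw,\mathcal Gv)-(w,\boldsymbol\beta_j\cdot\nabla v)+\langle\boldsymbol\beta_j\cdot\boldsymbol n\,\widehat w+\tau_j[w],[v]\rangle,$$

$$A(W,V)=a_1(W_1,V_1)+a_2(W_2,V_2)+(\Sigma W,V),$$

and let $A_K$ be the contribution of $K$. The HDG approximation of $U$ is the solution $U_h=(y_h,\sigma z_h)\in X_h^2$ of

$$A(U_h,V)=(\mathcal LU,V)\qquad\forall V\in X_h^2.\tag{2.1}$$

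With $\boldsymbol q_h=-\mathcal Gy_h$, $\boldsymbol p_h=-\mathcal Gz_h$ and $u_h=z_h/\gamma$, this is the method of [1]. Integration by parts gives, as in [1, Lemmas 4 and 5],

$$a_2(w,v)=a_1(v,w),\qquad A(V,V)=\|\mathcal GV\|^2+\langle(\tau_1-\tfrac12\boldsymbol\beta\cdot\boldsymbol n)[V],[V]\rangle.\tag{2.2}$$

Hence (2.1) is uniquely solvable.

### 2.2 Postprocessing

Fix nonempty open sets $\Omega_0\Subset D\Subset\Omega$. Fix a radial function $0\le\omega\in C_c^\infty(B(0,1/2))$ with integral one. Let $P$ be the elementwise $L^2$ projection onto degree $k-1$.

Given a degree $m$, a radius $H$ and a point $x\in\Omega_0$, form the moment vector

$$\mathsf M_x(W)=\Big(H^{-d}\big(PW,(\omega\pi)(\tfrac{\cdot-x}{H})\big)\Big)_\pi,$$

where $\pi$ runs through the monomial basis of $(\mathcal P^m)^2$. For a linear map $S$ on $(\mathcal P^m)^2$, determine the polynomial $\pi_x\in(\mathcal P^m)^2$ from

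$$\mathsf M_x(S\pi_x)=\mathsf M_x(U_h).\tag{2.3}$$

Then set

$$(y^\star,\sigma z^\star)(x)=\pi_x(x),\qquad(\boldsymbol q^\star,\sigma\boldsymbol p^\star)(x)=-(\nabla\pi_x)(x),\qquad u^\star=z^\star/\gamma.$$

We use two choices of $S$.

- *The plain fit* has $S\pi=\pi$.
- *The calibrated fit* has $m=2k$ and $S\pi=(\chi\pi)_h$, the HDG approximation of $\chi\pi$. Here $\chi\in C_c^\infty(D)$ is fixed and equals one near $\overline\Omega_0$.

Calibration takes $2\binom{2k+d}{d}$ solves with the matrix of (2.1). These solves do not depend on $x$, $f$ or $y_d$.

### 2.3 Local postprocessors

A *local postprocessor of radius $H$* is any rule that produces a value at $x\in\Omega_0$ from:

- $h$, $x$ and the elements that meet $B(x,H)$;
- the restrictions of $f$ and $y_d$ to these elements;
- all HDG unknowns on these elements and their faces.

The rule may depend on $\Omega,\boldsymbol\beta,\gamma,\tau_1,k$. Its output must be measurable in $x$, but it need not be linear or continuous in the input.

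The rule *has order $s$* for one of the variables $y,z,u,\boldsymbol q,\boldsymbol p$ on a class of meshes if there are $l,M,C$ with the following property. The $L^2(\Omega_0)$ error in that variable is at most $Ch^s$ for every mesh in the class, every $U\in C_c^\infty(D)^2$ with $\|U\|_{C^l}\le1$, and every perturbation of the HDG unknowns by at most $h^M$ in the maximum norm.

Both $l$ and $M$ may be arbitrarily large. The tolerance requirement is therefore automatic for rules whose Lipschitz constant is polynomial in $1/h$. The plain fit is a local postprocessor. The calibrated fit is not, because its weights depend on the whole mesh.

## 3 Error Analysis

### 3.1 Main results

To exclude pollution from the corners and edges of $\Omega$, the upper bounds use one of two conditions.

- **(B1)** $U\in C_c^\infty(D)^2$.
- **(B2)** $U\in C^\infty(\overline\Omega)^2$ vanishes on $\partial\Omega$. In addition, the solution of $\mathcal L^*V=\Psi$, $V|_{\partial\Omega}=0$, satisfies $\|V\|_{l+2}\lesssim\|\Psi\|_l$ for all $l\le k$ and $\Psi\in C_c^\infty(D)^2$.

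By odd reflection, the regularity in (B2) holds if $\Omega$ is a box and $\boldsymbol\beta$ vanishes near $\partial\Omega$.

**Theorem 1.** *Assume (A1), (A2), and (B1) or (B2). Let $H=C_0h$ with $C_0$ a sufficiently large constant. Then the calibrated fit is well defined, and on $\Omega_0$*

$$|y-y^\star|+|z-z^\star|+|u-u^\star|+h|\boldsymbol q-\boldsymbol q^\star|+h|\boldsymbol p-\boldsymbol p^\star|\lesssim h^{2k+1}|\log h|\,\|U\|_{C^{2k+1}}.$$

**Theorem 2.** *Assume (A1), (A2), and (B1) or (B2), and let $m\ge k+1$. There are $C_0,c_0>0$ such that for $C_0h\le H\le c_0$ the plain fit is well defined and, in $L^2(\Omega_0)$,*

$$\|y-y^\star\|+\|z-z^\star\|+\|u-u^\star\|+H\|\boldsymbol q-\boldsymbol q^\star\|+H\|\boldsymbol p-\boldsymbol p^\star\|\lesssim\big(h^{2k+1}H^{1-k}+H^{m+1}\big)\|U\|_{C^{m+1}}.$$

*An input perturbation of size $h^M$ adds $O(h^M)$ to the right side.*

For the lower bound, take any family of meshes satisfying (A1) that coincides, on a fixed ball $B_*\Subset\Omega_0$, with the standard (Kuhn) triangulation of $h\mathbb Z^d$. Let $\mathfrak M(\theta)$ be the class obtained by moving the vertices in $B_*$ by at most $\theta h$. We take $\theta$ small enough to preserve (A1).

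**Theorem 3.** *Assume (A1) and (A2), and let $\theta>0$, $C_0>0$ and $0<\alpha\le1$. Suppose that a local postprocessor of radius $C_0h^\alpha$ has order $s$ on $\mathfrak M(\theta)$, in the sense of Section 2.3. Then*

$$s\le2k+1-\alpha(k-1)\ \text{ for each of }y,z,u,\qquad s\le2k+1-\alpha k\ \text{ for each of }\boldsymbol q,\boldsymbol p.$$

By Theorem 2, both orders are attained if $\alpha(m+1)\ge2k+1$ and, when $\alpha=1$, $C_0$ is large.

The proofs concern the system $\mathcal LU$ and remain valid with $\Sigma=0$. Its first component is then a single convection diffusion equation. So all three theorems also hold for $y$ and $\boldsymbol q$ in that equation.

### 3.2 Preliminary material

Split $w\in X_h$ into $w^0=(Pw,\widehat w)$ and $w^\perp=(w-Pw,0)$, and put

$$\|w\|_{h,K}^2=\|w\|_K^2+h\|\widehat w\|_{\partial K}^2.$$

For a set $B$, the norms $\|w\|_{h,B}$ and $\|\mathcal Gw\|_B$ are taken over the elements contained in $\overline B$.

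**Lemma 1.** *We have $\mathcal Gw^\perp=0$, $\|w^\perp\|_K\simeq h^{1/2}\|w^\perp\|_{\partial K}$, and*

$$\|\nabla Pw\|_K+h^{-1/2}\|Pw-\widehat w\|_{\partial K}\lesssim\|\mathcal Gw\|_K\lesssim h^{-1}\|w\|_{h,K}.\tag{3.1}$$

*If $V=V^0$, then*

$$|A_K(W,V)-(\mathcal GW,\mathcal GV)_K|\lesssim\|W\|_{h,K}\big(\|\mathcal GV\|_K+\|V\|_K\big).\tag{3.2}$$

*Proof.* The first claim holds because $\nabla\cdot\boldsymbol r$ has degree $k-1$. If $w^\perp$ vanishes on a face, it is a barycentric coordinate times a polynomial of degree $k-1$, and orthogonality makes it zero. Scaling gives the norm equivalence.

Next, $(\mathcal Gw,\boldsymbol r)_K=(\nabla Pw,\boldsymbol r)_K-\langle Pw-\widehat w,\boldsymbol r\cdot\boldsymbol n\rangle_{\partial K}$. The BDM degrees of freedom [19] provide $\boldsymbol r\perp\mathcal P^{k-2}(K)^d$ with $\boldsymbol r\cdot\boldsymbol n=Pw-\widehat w$ and $\|\boldsymbol r\|_K\lesssim h^{1/2}\|Pw-\widehat w\|_{\partial K}$. This choice, followed by $\boldsymbol r=\nabla Pw$, gives the left inequality in (3.1). The right inequality is an inverse estimate. Finally, (3.2) follows from (3.1) and the definition of $A_K$. ∎

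By (3.1), nodal averaging [20] of $Pw$ gives $w^c\in H_0^1(\Omega)$ with

$$\|Pw-w^c\|_K+h\|\nabla w^c\|_K\lesssim h\|\mathcal Gw\|_{\mathrm{patch}(K)}.\tag{3.3}$$

In particular, $\|Pw\|\lesssim\|\mathcal Gw\|$.

Let $P_k$ and $P_M$ be the $L^2$ projections onto degree $k$ on elements and faces. Let $\bar\tau_j$ be $\tau_j$ with $\boldsymbol\beta$ frozen at the barycenter of $K$. Among the polynomials $\pi\in\mathcal P^k(K)$ with $P\pi=Pw$, let $\Pi_jw$ minimize $\|\bar\tau_j^{1/2}(\pi-P_Mw)\|_{\partial K}$. This is a scalar version of the HDG projection [5].

For the $j$th component of a function we write $\Pi=\Pi_j$ and $Iw=(\Pi w,P_Mw)$. Then

$$\mathcal GIw=P_k\nabla w,\qquad\langle\bar\tau_j[Iw],v^\perp\rangle_{\partial K}=0\quad\forall v\in X_h.\tag{3.4}$$

For $1\le l\le k+1$, the Bramble–Hilbert lemma gives

$$\|\Pi w-w\|_K+h^{1/2}\|[Iw]\|_{\partial K}\lesssim h^l|w|_{l,K},\qquad\|\Pi w\|_{l,K}\lesssim\|w\|_{l,K}.\tag{3.5}$$

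We use the notation $e=U-U_h$ and $\varepsilon=IU-U_h$. Note that $Pe=P\varepsilon$.

**Lemma 2.** *For $U\in(H^2\cap H_0^1)^2$, the residual $\mathcal R_U(V)=A(IU,V)-(\mathcal LU,V)=A(\varepsilon,V)$ is*

$$\begin{aligned}\mathcal R_U(V)={}&\sum_j\big\langle(\nabla U_j-P_k\nabla U_j)\cdot\boldsymbol n+\tau_j[IU_j]+\boldsymbol\beta_j\cdot\boldsymbol n\,(P_MU_j-U_j),[V_j]\big\rangle\\&-\sum_j(\Pi U_j-U_j,\boldsymbol\beta_j\cdot\nabla V_j)+(\Sigma(\Pi U-U),V).\end{aligned}\tag{3.6}$$

*If also $U\in(H^{k+2})^2$, then*

$$\|\mathcal G\varepsilon\|+\|\varepsilon\|_{h,\Omega}\lesssim h^{k+1}\|U\|_{k+2}.\tag{3.7}$$

Estimate (3.7) is essentially the main result of [1]. We include a short proof.

*Proof.* Formula (3.6) follows from $\mathcal GIU=P_k\nabla U$ and integration by parts, since $\widehat V$ is single valued.

Let $\|U\|_{k+2}=1$. We have $h^{-1}\|V^\perp\|_K\lesssim\|\nabla V\|_K\lesssim\|\mathcal GV\|_K+h^{-1/2}\|[V]\|_{\partial K}$. Hence

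$$|\mathcal R_U(V)|\lesssim h^{k+1/2}\|[V]\|_{\partial\mathcal T_h}+h^{k+1}\|\mathcal GV\|.$$

Taking $V=\varepsilon$ gives $\|\mathcal G\varepsilon\|+\|[\varepsilon]\|_{\partial\mathcal T_h}\lesssim h^{k+1/2}$, and so $\|\varepsilon^\perp\|\lesssim h^{k+1}$. Taking $V=\varepsilon^0$ and using (3.1)–(3.3) gives

$$\|\mathcal G\varepsilon\|^2\le A(\varepsilon^0,\varepsilon^0)=\mathcal R_U(\varepsilon^0)-A(\varepsilon^\perp,\varepsilon^0)\lesssim h^{k+1}\|\mathcal G\varepsilon\|.$$

The bounds for $P\varepsilon$ and $\widehat\varepsilon$ follow from (3.3) and (3.1). ∎

### 3.3 Proof of the main results

Steps 1–4 prove the upper bounds. Steps 5–7 prove the lower bound.

#### Step 1: The leading term of the error

For $V\in(H^2\cap H_0^1)^2$ and $W\in X_h^2$, put $\mathcal R_V^*(W)=A(W,IV)-(PW,\mathcal L^*V)$. Then

$$(Pe,\mathcal L^*V)=\mathcal R_U(IV)-\mathcal R_V^*(\varepsilon).\tag{3.8}$$

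**Lemma 3.** *We have*

$$|\mathcal R_V^*(W)|\lesssim\sum_K\min\big\{h\|V\|_{2,K},\ h^k\|V\|_{k,K}+h^{k+1}\|V\|_{k+2,K}\big\}\big(\|\mathcal GW\|_K+\|W^\perp\|_K\big).\tag{3.9}$$

*For $U,V\in(H^{k+2}\cap H_0^1)^2$,*

$$\begin{aligned}(Pe,\mathcal L^*V)={}&\sum_j\big\langle\bar\tau_j[IU_j]+(\nabla U_j-P_k\nabla U_j)\cdot\boldsymbol n,[IV_j]\big\rangle\\&+O\big(\|U\|_{k+2}\,(h^{2k+1}\|V\|_k+h^{2k+2}\|V\|_{k+2})\big).\end{aligned}\tag{3.10}$$

*The displayed sum is $O(h^{2k+1}\|U\|_{k+2}\|V\|_{k+1})$.*

*Proof.* By (2.2), the transpose of $A$ is the HDG form for $\mathcal L^*$. The derivation of (3.6) used only the property $P\Pi=P$ of $\Pi$. So $\mathcal R_V^*(W^0)$ is given by (3.6) with $V,W^0$ in place of $U,V$ and with coefficients $\boldsymbol\beta_{3-j},\tau_{3-j},-\Sigma$. The coupling term vanishes by orthogonality. By (3.1) and (3.5), the other terms on $K$ are $O(h^{l-1}\|V\|_{l,K}\|\mathcal GW\|_K)$ for $l=2$ and $l=k+2$.

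By (3.4),

$$\mathcal R_V^*(W^\perp)=\sum_j\Big(\langle(\tau_j-\bar\tau_j)W_j^\perp,[IV_j]\rangle-(W_j^\perp,\boldsymbol\beta_j\cdot\nabla\Pi V_j)\Big)+(\Sigma W^\perp,\Pi V).$$

We may apply $1-P$ to the second factor in each volume term. The derivatives of $\Pi V$ of order $k+1$ vanish, so

$$\|(1-P)(\boldsymbol\beta_j\cdot\nabla\Pi V_j)\|_K+\|(1-P)\Pi V\|_K\lesssim\min\{h\|V\|_{2,K},\,h^k\|V\|_{k,K}\}.\tag{3.11}$$

Together with $\tau_j-\bar\tau_j=O(h)$, this proves (3.9).

For (3.10), use (3.8), and bound its last term by (3.7) and (3.9). In $\mathcal R_U(IV)$, the volume terms are $O(h^{2k+1}\|U\|_{k+1}\|V\|_k)$ by (3.11). Freezing $\boldsymbol\beta$ in the face terms costs $O(h^{2k+2}\|U\|_{k+1}\|V\|_{k+1})$. After freezing, the term containing $P_MU_j-U_j$ is zero. The last assertion follows from (3.5). ∎

#### Step 2: A negative norm estimate and the proof of Theorem 2

Let $W$ be given on the elements contained in $\overline B$ and on their faces. We call $W$ *homogeneous in $B$* if $A(W,V)=0$ for every $V\in X_h^2$ that vanishes on all other elements and their faces.

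**Lemma 4.** *If $W$ is homogeneous in $B$, then for $K\subset\overline B$*

$$\|W^\perp\|_K\lesssim h\|\mathcal GW\|_K,\qquad\|W\|_{h,K}\lesssim\|PW\|_K+h\|\mathcal GW\|_K.\tag{3.12}$$

*If $B'\subset B$ and $r=\operatorname{dist}(B',\Omega\setminus B)\ge Ch$ with $C$ large, then*

$$\|\mathcal GW\|_{B'}\lesssim r^{-1}\|W\|_{h,B}.\tag{3.13}$$

*Proof.* Test with $W^\perp$ on the single element $K$. We have $A_K(W^\perp,W^\perp)\gtrsim h^{-1}\|W^\perp\|_K^2$. Also

$$A_K(W^0,W^\perp)=\sum_j\Big((\boldsymbol\beta_j\cdot\nabla PW_j,W_j^\perp)_K+\langle(\tau_j-\boldsymbol\beta_j\cdot\boldsymbol n)[W_j^0],W_j^\perp\rangle_{\partial K}\Big),$$

which is $O(\|\mathcal GW\|_K\|W^\perp\|_K)$. With (3.1), this gives (3.12).

Take a cutoff $\psi$ with $\psi=1$ on $B'$, $|\nabla\psi|\lesssim1/r$, and support within $r/2$ of $B'$. Test with $V=(P(\psi^2PW),P_M(\psi^2\widehat W))$. If $\psi_K$ is the value of $\psi$ at the barycenter, (3.1) gives

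$$\|\mathcal GV-\psi_K^2\mathcal GW\|_K\lesssim r^{-1}(\psi_K+h/r)\|W\|_{h,K}.$$

By (3.2) and $h\|\mathcal GW\|_K\lesssim\|W\|_{h,K}$,

$$\sum_K\psi_K^2\|\mathcal GW\|_K^2\lesssim r^{-1}\sum_K\psi_K\|\mathcal GW\|_K\|W\|_{h,K}+r^{-2}\|W\|_{h,B}^2.$$

Young's inequality yields (3.13). ∎

**Lemma 5.** *Under (B1) or (B2), for all $\Psi\in C_c^\infty(D)^2$,*

$$|(Pe,\Psi)|\lesssim h^{2k+1}\big(\|\Psi\|_{k-1}+h\|\Psi\|_k\big)\|U\|_{k+2}.\tag{3.14}$$

*Proof.* Let $V\in(H_0^1)^2$ solve $\mathcal L^*V=\Psi$. By convexity, $\|V\|_2\lesssim\|\Psi\|$. Under (B2), the claim follows directly from (3.10).

Under (B1), let $\|U\|_{k+2}=1$. Choose open sets $D=D_0\Subset D_1\Subset\dots\Subset D_{k+1}\Subset\Omega$ and cutoffs $\psi_l\in C_c^\infty(D_{l+1})$ equal to one near $\overline D_l$. Outside $D$, the function $\varepsilon=-U_h$ is homogeneous. Put $b_l=\|\varepsilon\|_{h,\Omega\setminus D_l}$.

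Apply (3.10) to $\psi_lV$. Apply (3.8), (3.9) and Lemma 4 to $(1-\psi_l)V$, for which the term $\mathcal R_U$ vanishes. For every $\Psi\in L^2(\Omega)^2$ we obtain

$$|(Pe,\Psi)|\lesssim h^{2k+1}\big(\|\psi_lV\|_{k+1}+h\|\psi_lV\|_{k+2}\big)+h\,b_l\|\Psi\|.\tag{3.15}$$

If $\Psi$ vanishes in $D_{l+1}$, interior regularity gives $\|\psi_lV\|_{k+2}\lesssim\|\Psi\|$. By (3.15) and Lemma 4, it follows that $b_{l+1}\lesssim h^{2k+1}+hb_l$. Since $b_0\lesssim h^{k+1}$, we get $b_k\lesssim h^{2k+1}$.

Now take $l=k$ and $\Psi\in C_c^\infty(D)^2$ in (3.15), and use interior regularity again. ∎

Let $\varphi\in C_c^\infty(B(0,1))$ and $\varphi_\mu=\mu^{-d}\varphi(\cdot/\mu)$, with $h\le\mu\le1$. By duality, (3.14) gives

$$\|\varphi_\mu*Pe\|_{L^2(\{x:\,B(x,\mu)\Subset D\})}\lesssim h^{2k+1}\mu^{1-k}\|U\|_{k+2}.\tag{3.16}$$

*Proof of Theorem 2.* In the scaled basis $\pi((\cdot-x)/H)$, the matrix of (2.3) is a fixed Gram matrix plus $O(h/H)$. It has a bounded inverse when $C_0$ is large.

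Let $T$ be the Taylor polynomial of $U$ at $x$ of degree $m$. Then $\mathsf M_x(\pi_x-T)=\mathsf M_x(U-T)-\mathsf M_x(e)$. Hence

$$|(\pi_x-T)(x)|+H|\nabla(\pi_x-T)(x)|\lesssim H^{m+1}\|U\|_{C^{m+1}}+|\mathsf M_x(e)|.$$

The entries of $\mathsf M_x(e)$ are convolutions, so (3.16) applies. An input perturbation of size $h^M$ changes them by $O(h^M)$. ∎

#### Step 3: Homogeneous discrete solutions on small balls

**Lemma 6.** *Let $r/h$ be sufficiently large. Let $B_\rho=\bigcup_iB(x_i,\rho)$, where the balls $B(x_i,2r)\subset D$ are disjoint. Suppose that $W$ is homogeneous in $B_{2r}$, that $\|\mathcal GW\|_{B_{2r}}\le h^{k+1}$, and that*

$$|(PW,\Psi)|\le h^{2k+1}(\|\Psi\|_{k-1}+h\|\Psi\|_k)\qquad\forall\Psi\in C_c^\infty(B_{7r/4})^2.$$

*Then $\|W\|_{h,B_r}\lesssim h^{2k+1}r^{1-k}$.*

*Proof.* Write $X(\rho)=\|W\|_{h,B_\rho}$. Compare $PW$ with $\omega_\mu*PW$ using (3.3), and bound the convolution as in (3.16). With (3.12), this gives, for $\rho\le3r/2$ and $h\le\mu\le cr$,

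$$X(\rho)\lesssim h^{2k+1}\mu^{1-k}+\mu\|\mathcal GW\|_{B_{\rho+C\mu}}.$$

Taking $\mu=h$ shows that $X(3r/2)\lesssim h^{k+2}$.

Next take $\rho_l=(3-2^{-l})r/2$ and $\mu_l=\vartheta2^{-l}r$. For a small fixed $\vartheta$, (3.13) gives

$$X(\rho_l)\le Ch^{2k+1}\mu_l^{1-k}+2^{-k}X(\rho_{l+1})\qquad\text{whenever }\mu_l\ge h.$$

Iterate until $\mu_l<h$. The first terms sum to $O(h^{2k+1}r^{1-k})$. The remaining term is $O((h/r)^kh^{k+2})$, which is no larger. ∎

Fix an integer $p\ge0$. Let $\pi_1,\dots,\pi_n$ be a basis of the $\mathbb R^2$-valued harmonic polynomials of degree at most $p$. Choose it to consist of homogeneous polynomials that are orthonormal for the weight $\omega$. For harmonic $w$, the integral $\int\omega\,w\cdot\pi_a$ is then the coefficient of $\pi_a$ in the Taylor series of $w$. For a given center $x$, define

$$|||W|||_r=r^{-d/2}\|W\|_{h,B(x,r)},\qquad\mathsf m_r(W)=\Big(r^{-d}\big(PW,(\omega\pi_a)(\tfrac{\cdot-x}r)\big)\Big)_{a=1}^n.$$

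The next lemma shows that $n$ linear conditions force decay of order $p$, although the scheme itself has a fixed order of accuracy.

**Lemma 7.** *There are $\lambda\in(0,1/2)$ and $\eta_0>0$, depending on $p$, such that each $\eta\in(0,\eta_0]$ has an $r_\eta>0$ with the following property. Let $R/H$ be a nonnegative integer power of $1/\lambda$, with $h/H\le r_\eta$ and $R\le r_\eta$. If $W$ is homogeneous in $B(x,R)\subset D$ and $\mathsf m_H(W)=0$, then*

$$|||W|||_H\le(H/R)^p\,|||W|||_R,\qquad|\mathsf m_R(W)|\le\eta\,|||W|||_R.$$

*Proof.* By induction over the scales, it suffices to prove the following for small $r$ and $h/r$. If $W$ is homogeneous in $B(x,r)$, $|||W|||_r=1$ and $|\mathsf m_{\lambda r}(W)|\le\eta|||W|||_{\lambda r}$, then

$$|\mathsf m_r(W)|\le\eta,\qquad|||W|||_{\lambda r}\le\lambda^p.\tag{3.17}$$

Suppose that (3.17) fails along a sequence with $r\to0$ and $h/r\to0$. By (3.13), (3.3) and Rellich's theorem, a subsequence of $PW(x+r\,\cdot)$ converges in $L^2_{\rm loc}(B(0,1))$. Its limit $w$ satisfies $\|w\|\le1$.

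For $v\in C_c^\infty(B(0,1))^2$, put $V=v((\cdot-x)/r)$. Since $A(W,IV)=0$, (3.9) and Lemma 4 give $|(PW,\mathcal L^*V)|\lesssim(h/r)\,r^{d-2}$. Dividing by $r^{d-2}$ and passing to the limit shows that $w$ is harmonic.

Let $w_a$ be its Taylor coefficients, and put $b=|(\lambda^{\deg\pi_a}w_a)_a|$. Then $\mathsf m_r(W)\to(w_a)_a$ and $|\mathsf m_{\lambda r}(W)|\to b$. By (3.12) and Taylor's theorem,

$$\limsup|||W|||_{\lambda r}\le C_1(b+\lambda^{p+1}),$$

with $C_1\ge1$ independent of $\lambda$ and of the sequence.

Choose $\eta_0=1/(2C_1)$ and $\lambda=1/(4C_1)$. The hypothesis gives $b\le\eta C_1(b+\lambda^{p+1})$, so $b\le2\eta C_1\lambda^{p+1}$. Therefore $\lim|\mathsf m_r(W)|\le\lambda^{-p}b\le\eta/2$ and $\limsup|||W|||_{\lambda r}\le\lambda^p/2$. This is a contradiction. ∎

We also need exact local solutions:

> **(L)** Any prescribed value and gradient at $x\in D$ are attained by some $Z\in C_c^\infty(D)^2$ with $\mathcal LZ=0$ near $x$.

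To see this, solve the Dirichlet problems for $\mathcal L$ on a small ball about $x$ with affine boundary data. After rescaling, the solutions converge to these affine functions in $C^1$ near the center as the radius tends to zero. For a small radius, their values and gradients therefore span all possibilities. Multiplying by a cutoff gives (L).

**Lemma 8.** *There is $r_0>0$ such that $|||W|||_H\lesssim|||W|||_r$ whenever $x\in\Omega_0$, $h/r_0\le H\le r\le r_0$, and $W$ is homogeneous in $B(x,r)$.*

*Proof.* Use Lemma 7 with $p=0$ and $R\in(\lambda r,r]$. By (L) and compactness of $\overline\Omega_0$, there is a $2\times2$ matrix function $\mathbf Z$ with $\mathbf Z(x)=\mathrm{Id}$ and $\mathcal L\mathbf Z=0$ on $B(x,r_0)$. Its $C^{k+2}$ norm is bounded uniformly in $x$.

By (3.7), for $c\in\mathbb R^2$ and $H\le\rho\le R$,

$$|||\mathbf Z_hc-c|||_\rho\lesssim(\rho+h^{k+1-d/2})|c|.$$

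So we can choose $c$ with $\mathsf m_H(W-\mathbf Z_hc)=0$. The second estimate of Lemma 7 gives $|c|\lesssim|||W|||_R+\eta|c|$. For small $\eta$, this means $|c|\lesssim|||W|||_R$. The first estimate then gives $|||W|||_H\lesssim|c|+|||W|||_R\lesssim|||W|||_r$. ∎

#### Step 4: The proof of Theorem 1

**Lemma 9.** *Let $x\in\Omega_0$, $0\le l\le2k+1$ and $H=C_0h$ with $C_0$ large. Suppose that $Y$ satisfies (B1) or (B2), and that*

$$|\nabla^jY(\xi)|\le(H+|\xi-x|)^{l-j}\qquad\text{for }0\le j\le k+2.$$

*Then, with constants independent of $C_0$,*

$$|\mathsf M_x(Y-Y_h)|\lesssim\begin{cases}H^l\,(h/H)^{2k+1},&l\le2k,\\ h^{2k+1}|\log h|,&l=2k+1.\end{cases}$$

*Proof.* Put $\rho_i=2^iH$. A dyadic partition of unity gives $Y=\sum_iY^i$, with $O(|\log h|)$ terms. Here $Y^0$ is supported in $B(x,8H)$, and $Y^i$ is supported in $\{2\rho_i\le|\xi-x|\le8\rho_i\}$ for $i\ge1$. Moreover,

$$\|Y^i\|_{k+2}\lesssim\rho_i^{\,l-k-2+d/2}.$$

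We claim that

$$|\mathsf M_x(Y^i-Y_h^i)|\lesssim h^{2k+1}\rho_i^{\,1-k-d/2}\|Y^i\|_{k+2}\lesssim h^{2k+1}\rho_i^{\,l-2k-1}.$$

For $i=0$ this is (3.14). For $i\ge1$, put $r=\min\{\rho_i,r_0\}$, with $r_0$ decreased so that $B(x,2r_0)\subset D$. In $B(x,2r)$, the function $Y^i$ vanishes and $Y_h^i$ is homogeneous. By (3.7), (3.14) and Lemma 6,

$$|||Y_h^i|||_r\lesssim h^{2k+1}r^{1-k-d/2}\|Y^i\|_{k+2}.$$

Lemma 8 transfers this bound to the radius $H$. Since $r\simeq\rho_i$, the claim follows. Summing over $i$ finishes the proof. ∎

*Proof of Theorem 1.* Apply Lemma 9 to $\chi$ times each monomial in $\xi-x$ of degree $l\le2k$. In the scaled basis, the matrices of the calibrated and plain fits differ by $O((h/H)^{2k+1})$. For large $C_0$, the calibrated matrix therefore has a bounded inverse.

Let $T$ be the Taylor polynomial of $U$ at $x$ of degree $2k$, and put $Y=U-\chi T$. By linearity,

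$$\mathsf M_x(S(\pi_x-T))=\mathsf M_x(Y_h).$$

Up to the factor $C\|U\|_{C^{2k+1}}$, the function $Y$ satisfies the hypothesis of Lemma 9 with $l=2k+1$. Hence

$$|\mathsf M_x(Y_h)|\lesssim\big(H^{2k+1}+h^{2k+1}|\log h|\big)\|U\|_{C^{2k+1}}.$$

This bounds the scaled coefficients of $\pi_x-T$, and in particular $|(\pi_x-T)(x)|+H|\nabla(\pi_x-T)(x)|$. ∎

#### Step 5: The effect of moving vertices

We now show that the leading term in (3.10) can be steered by the mesh. Define

$$b_{K,j}(w,v)=\langle\bar\tau_j(\Pi_jw-P_Mw),\Pi_jv-P_Mv\rangle_{\partial K}.$$

This symmetric form vanishes if either argument is in $\mathcal P^k$. On $\mathcal P^{k+1}$ it is therefore invariant under translations of $K$. Dilating $K$ by $h$ multiplies it by $h^{2k+1+d}$.

The form is positive definite on $\mathcal P^{k+1}/\mathcal P^k$. Indeed, if $w\in\mathcal P^{k+1}$ and $[Iw]=0$, then (3.4) gives $\nabla w=\mathcal GIw=\nabla\Pi w$, so $w\in\mathcal P^k$.

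Fix an integer $N_0$, and let $\{\nu\}\in\{0,\dots,N_0-1\}$ denote the residue of an integer $\nu$ modulo $N_0$. For $\boldsymbol s\in[0,1)^2$, deform the Kuhn triangulation of $\mathbb Z^d$ by

$$\boldsymbol\nu\mapsto\boldsymbol\nu-s_1\{\nu_1\}\boldsymbol e_1-s_2\{\nu_2\}\boldsymbol e_2.\tag{3.18}$$

In direction $j\le2$, each period has $N_0-1$ intervals of length $1-s_j$ and one of length $1+(N_0-1)s_j$. Put

$$b_j(\boldsymbol s,x;\cdot,\cdot)=N_0^{-d}\sum_{K\subset[0,N_0]^d}b_{K,j},$$

with $\boldsymbol\beta$ frozen at $x$. Define the real homogeneous polynomial $\mathsf B_j(\boldsymbol s,x;\cdot)$ of degree $k+1$ by

$$\mathsf B_j(\boldsymbol s,x;\partial)\,v=b_j(\boldsymbol s,x;\xi_j^{k+1},v)\qquad\forall v\in\mathcal P^{k+1}.$$

Its coefficients are real analytic in $\boldsymbol s$ and smooth in $x$. Let $x_*$ be the center of $B_*$.

**Lemma 10.** *There is $N_0$ with the following property. For every $s_0\in(0,1)$ there are directions $\boldsymbol d_1,\boldsymbol d_2\in\{(1,0),(0,1)\}$ and numbers $\bar s_1,\bar s_2\in(0,s_0)$ such that the determinant of the $2\times2$ matrix*

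$$\mathbf B_{lj}(\xi)=\frac{d}{ds}\mathsf B_j(s\boldsymbol d_l,x_*;\xi)\Big|_{s=\bar s_l}$$

*is not divisible by $|\xi|^2$.*

*Proof.* Let $\zeta=\boldsymbol e_1+\mathrm i\boldsymbol e_2$, so that $\zeta\cdot\zeta=0$. Define $G(\boldsymbol s)\in\mathbb C^2$ by

$$G_j(\boldsymbol s)=b_j\big(\boldsymbol s,x_*;\xi_j^{k+1},(\zeta\cdot\xi)^{k+1}\big)=(k+1)!\,\mathsf B_j(\boldsymbol s,x_*;\zeta).$$

At $\boldsymbol s=(1/2,0)$, a fraction $1/N_0$ of the boxes is stretched by $(N_0+1)/2$ in the first direction. The other boxes have a fixed size. Stretching multiplies each face measure by a factor between $1$ and $(N_0+1)/2$, and it commutes with $P$ and $P_M$.

Pull back to the unit box, and use the minimizing property of $\Pi_j$ and positive definiteness. For $j=1,2$ and every monomial $v\ne\xi_1^{k+1}$ of degree $k+1$, we find

$$\Lambda:=b_1(\xi_1^{k+1},\xi_1^{k+1})\gtrsim N_0^{2k+1},\qquad b_j(v,v)\lesssim N_0^{2k}.$$

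The forms $b_1$ and $b_2$ are equivalent, because their weights are. The Cauchy–Schwarz inequality now gives

$$G(1/2,0)=\Lambda\big((1,0)+O(N_0^{-1/2})\big).$$

In the same way, $G(0,1/2)=\Lambda'\big((0,\mathrm i^{k+1})+O(N_0^{-1/2})\big)$ with $\Lambda'\gtrsim N_0^{2k+1}$. The vector $G(0,0)$ does not depend on $N_0$. So for large $N_0$ the two differences $G(1/2,0)-G(0,0)$ and $G(0,1/2)-G(0,0)$ span $\mathbb C^2$.

Suppose that all derivatives of $G(s,0)$ and $G(0,s)$ with $0<s<s_0$ lay in one complex line. By analyticity, the same would hold for $0<s<1$, and both differences would lie in that line. Hence two of these derivatives are independent. For this pair, $\det\mathbf B(\zeta)\ne0$. ∎

Let $\Gamma$ be the fundamental solution of $-\Delta$, and put $\Phi_a=\Gamma*(\omega\pi_a)$.

**Lemma 11.** *For every $p$ and $s_0\in(0,1)$ there are $t_0>0$ and smooth fields*

$$\boldsymbol s^t=\boldsymbol s^0+\sum_{a=1}^nt_a\boldsymbol g_a,\qquad t\in[-t_0,t_0]^n,$$

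*with values in $[0,s_0)^2$ and support in $\{3<|\xi|<4\}$, such that the map*

$$\mathcal F_a(t,x)=\sum_j\int\big(\mathsf B_j(\boldsymbol s^t(\xi),x;\partial)-\mathsf B_j(\boldsymbol s^0(\xi),x;\partial)\big)\Phi_{a,j}(\xi)\,d\xi$$

*satisfies $|\mathcal F(t,x)-t|_\infty\le t_0/4$ for all such $t$ and all $x$ near $x_*$.*

*Proof.* Take two balls $O_1,O_2$ with disjoint closures in the annulus. Choose $\boldsymbol s^0$ equal to $\bar s_l\boldsymbol d_l$ on $O_l$. A variation $\boldsymbol g=g_1\boldsymbol d_1+g_2\boldsymbol d_2$, with $g_l\in C_c^\infty(O_l)$, changes $\mathcal F(\cdot,x_*)$ to first order by

$$\Big(\sum_{l,j}\int g_l\,\mathbf B_{lj}(\partial)\Phi_{a,j}\Big)_{a=1}^n.$$

We claim that this linear map is onto $\mathbb R^n$.

If it is not, there is a nonzero combination $\pi$ of the $\pi_a$ such that $\Phi=\Gamma*(\omega\pi)$ satisfies $(\mathbf B(\partial)\Phi)_l=0$ on $O_l$ for $l=1,2$. By analyticity, both equations hold for all $|\xi|>1/2$. Let $b=\det\mathbf B$. Applying the adjugate matrix shows that $b(\partial)\Phi$ has compact support.

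The operator $b(\partial)$ maps the harmonic polynomials onto themselves. To see this, use the inner product $(v,w)\mapsto v(\partial)w(0)$. For it, the orthogonal complement of the harmonic polynomials consists of the multiples of $|\xi|^2$. If a homogeneous harmonic polynomial $v$ is orthogonal to the range of $b(\partial)$ on harmonic polynomials, then $|\xi|^2$ divides $bv$. But $|\xi|^2$ is prime in $\mathbb R[\xi]$ and does not divide $b$. So it divides $v$, and $v=0$.

Choose a harmonic polynomial $w$ with $b(\partial)w=\pi$. Since $b$ has even degree,

$$0=-\int w\cdot\Delta\big(b(\partial)\Phi\big)=\int w\cdot b(\partial)(\omega\pi)=\int\omega|\pi|^2.$$

This contradiction proves the claim.

We can therefore choose the $\boldsymbol g_a$ so that $\partial_t\mathcal F(0,x_*)=\mathrm{Id}$. Since $\mathcal F(0,x)=0$, the lemma follows from continuity of $\partial_t\mathcal F$. ∎

#### Step 6: Two meshes with nearly the same local solution

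Fix $M>0$ and $0<\kappa<\alpha/2$. Take $p\ge(M+3)/\kappa$, and choose $s_0$ with $2N_0s_0\le\theta$. With $\lambda$ from Lemma 7, set

$$H=h^{\alpha-\kappa},\qquad R\simeq h^{\alpha-2\kappa},\qquad\delta=h^{2k+1}R^{1-k},$$

where $R/H$ is an integer power of $1/\lambda$. Fix $U^\circ\in C_c^\infty(D)^2$ equal to $(x_1^{k+1},x_2^{k+1})$ on $B_*$.

Let $Q\Subset B_*$ be any cube centered at $x_*$ that is small enough for Lemma 11. For a constant $L\ge4$ chosen below, pack disjoint balls $B(x_i,2LR)$, $1\le i\le N$, into $Q$, with $N\simeq|Q|(LR)^{-d}$.

For $t=(t_1,\dots,t_N)\in[-t_0,t_0]^{nN}$, put

$$\boldsymbol s(x)=\sum_i\boldsymbol s^{t_i}\big((x-x_i)/R\big).$$

Define the mesh $\mathcal T^t$ by moving each vertex $h\boldsymbol\nu\in Q$ to $h$ times the right side of (3.18), with $\boldsymbol s=\boldsymbol s(h\boldsymbol\nu)$. These meshes belong to $\mathfrak M(\theta)$. They all coincide with the uniform mesh in the balls $B(x_i,2R)$.

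**Proposition 1.** *There are $L$ and $c_1>0$ such that the following holds for small $h$. Let $Z,W_1,\dots,W_N\in C_c^\infty(D)^2$ satisfy*

$$R\|Z\|_{C^{k+2}}\le\delta,\qquad\mathcal LW_i=0\ \text{ in }Q,\qquad|W_i(x_i)|+R\|W_i\|_{C^{k+2}}\le c_1\delta.$$

*Then there is $t$ such that, for at least $N/2$ indices $i$, the HDG unknowns for $U^\circ+Z$ on $\mathcal T^t$ and those for $U^\circ+Z+W_i$ on $\mathcal T^0$ differ by at most $h^M$ on the elements in $B(x_i,H)$ and their faces.*

*Proof.* Put $U=U^\circ+Z$. Let $U_h^t$ be its HDG approximation on $\mathcal T^t$, with error $e^t$. The difference $E^t=U_h^0-U_h^t$ is defined and homogeneous in each $B(x_i,2R)$. A superscript $i$ will indicate the center $x_i$. Terms written $o(1)$ tend to zero with $h$ for fixed $L$, uniformly in $t$, $Z$ and the $W_i$.

*(a) The size of $E^t$.* By (3.7) and (3.14) for the two meshes, Lem 6 applies to a fixed multiple of $E^t$. It gives

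$$\Big(\frac1N\sum_i\big(|||E^t|||_R^i\big)^2\Big)^{1/2}\le C_{L,Q}\,\delta.\tag{3.19}$$

*(b) The moments of $E^t$.* We show that

$$\Big(\frac1N\sum_i\big|\delta^{-1}\mathsf m_R^i(E^t)-\mathcal F(t_i,x_i)\big|^2\Big)^{1/2}\le C|Q|^{-1/2}L^{1-k}+o(1),\tag{3.20}$$

with $C$ independent of $L$.

Let $\psi\in C_c^\infty(B(0,2))$ equal one on $B(0,1)$, and put $\Phi_a^L=\psi(\cdot/L)\big(\Phi_a-\Phi_a(L\boldsymbol e_1)\big)$. Then

$$-\Delta\Phi_a^L=\omega\pi_a+\varrho_a,\qquad\operatorname{supp}\varrho_a\subset\{L\le|\xi|\le2L\},\qquad|\nabla^l\varrho_a|\lesssim L^{-d-l}.$$

For a unit vector $(c_{ia})\in\mathbb R^{nN}$, define

$$V=\sum_{i,a}c_{ia}V^{ia},\qquad V^{ia}=R^{2-d}\,\Phi_a^L\big((\cdot-x_i)/R\big).$$

The balls are disjoint, so $\|V\|_l\le C_LR^{2-l-d/2}$. We have

$$\sum_{i,a}c_{ia}\,\mathsf m_R^i(e^t)_a=(Pe^t,\mathcal L^*V)-(Pe^t,\Psi')-(Pe^t,(\mathcal L^*+\Delta)V),\tag{3.21}$$

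where $\Psi'=\sum c_{ia}R^{-d}\varrho_a((\cdot-x_i)/R)$.

Since $\|\Psi'\|_l\lesssim(LR)^{-l-d/2}$, Lemma 5 bounds the second term on the right by

$$Ch^{2k+1}(LR)^{1-k-d/2}\lesssim|Q|^{-1/2}L^{1-k}\,\delta\sqrt N.$$

The operator $\mathcal L^*+\Delta$ has first order. So Lemma 5 bounds the third term by $C_LR\,\delta R^{-d/2}=o(\delta\sqrt N)$.

For the first term use (3.10). Its remainder and the contribution of $Z$ are at most

$$C_L\big(R+h/R+\|Z\|_{k+2}\big)\,\delta R^{-d/2}=o(\delta\sqrt N).$$

On $Q$, the function $U^\circ$ has degree $k+1$. What remains is therefore $\sum_{j,K}b_{K,j}(x_j^{k+1},V_j)$.

Group the elements into period cells of size $N_0h$. On each cell, replace $V^{ia}$ by its Taylor polynomial of degree $k+1$, freeze $\boldsymbol s$, and replace $\boldsymbol\beta$ by $\boldsymbol\beta(x_i)$. The form $b_{K,j}$ depends smoothly on the vertices and the weights. So for each pair $(i,a)$ these changes cost at most $C_L(h/R+R)\delta$ in total. The result is a Riemann sum, and the scaling of $b_{K,j}$ gives

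$$\sum_{j,K}b_{K,j}(x_j^{k+1},V_j^{ia})=\delta\Big(\sum_j\int\mathsf B_j(\boldsymbol s^{t_i}(\xi),x_i;\partial)\Phi_{a,j}^L\,d\xi+o(1)\Big).$$

Subtract the same formulas for $t=0$. On the support of $\boldsymbol s^{t_i}-\boldsymbol s^0$, the functions $\Phi_a^L$ and $\Phi_a$ differ by a constant. Taking the supremum over $(c_{ia})$ in (3.21) proves (3.20).

*(c) Correcting the moments.* Let $\mathcal S_i$ be the space of homogeneous functions in $B(x_i,R)$, with the Hilbert norm $|||\cdot|||_R^i$. This space does not depend on $t$. Let $\mathcal X_i\subset\mathcal S_i$ be the kernel of $\mathsf m_H^i$, and let $\Theta_i$ be the orthogonal projection onto $\mathcal X_i$. Define

$$\ell_i=\mathsf m_R^i\circ(\mathrm{Id}-\Theta_i)+\epsilon_i\,\mathsf m_H^i.$$

This map vanishes on $\mathcal X_i$. Since $\mathsf m_H^i$ is injective on $\mathcal X_i^\perp$, so is $\ell_i$ for all but finitely many $\epsilon_i$. Lemma 7 gives $\|\mathsf m_R^i\circ\Theta_i\|\le\eta$ for any fixed $\eta$, once $h$ is small. For a suitable small $\epsilon_i$ we thus have

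$$\ker\ell_i=\mathcal X_i,\qquad\|\ell_i-\mathsf m_R^i\|\le2\eta.\tag{3.22}$$

Now choose $L$ large, using $k\ge2$. Then choose $\eta$ small, and finally $h$ small. By (3.19), (3.20) and (3.22), we obtain for every $t$

$$\Big(\frac1N\sum_i\big|\delta^{-1}\ell_i(E^t)-\mathcal F(t_i,x_i)\big|^2\Big)^{1/2}\le\frac{t_0}8.\tag{3.23}$$

The HDG approximation $W_{i,h}$ of $W_i$ on $\mathcal T^0$ restricts to an element of $\mathcal S_i$. By (3.7),

$$|||W_{i,h}|||_R^i\lesssim c_1\delta\,(1+h^{k+1}R^{-1-d/2})\lesssim c_1\delta.$$

Choose $c_1$ so that $|\ell_i(W_{i,h})|\le t_0\delta/4$.

*(d) A fixed point.* Put $F_i(t)=\delta^{-1}\ell_i(E^t+W_{i,h})$. The solution of (2.1) depends continuously on the vertices, so $F$ is continuous. Compose $t\mapsto t-F(t)$ with coordinatewise truncation to $[-t_0,t_0]$. By Brouwer's theorem, the composition has a fixed point $t$.

By (3.23) and Chebyshev's inequality, at least $N/2$ indices satisfy $|\delta^{-1}\ell_i(E^t)-\mathcal F(t_i,x_i)|\le t_0/4$. For these indices, Lemma 11 gives $|t_i-F_i(t)|_\infty\le3t_0/4$. The truncation is then inactive, so $F_i(t)=0$ exactly.

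By (3.22), $E^t+W_{i,h}\in\mathcal X_i$ for these $i$. Lemma 7 and (3.19) yield

$$\|E^t+W_{i,h}\|_{h,B(x_i,H)}\le(H/R)^p\,\|E^t+W_{i,h}\|_{h,B(x_i,R)}\lesssim h^{\kappa p}\le h^{M+3}.$$

Passing to maximum norms of all unknowns, including the fluxes, costs a factor $Ch^{-1-d/2}$. The result is at most $h^M$ for small $h$. ∎

#### Step 7: The proof of Theorem 3

Let $M$ be the tolerance exponent of the postprocessor, and use the construction of Step 6. Call an index $i$ *good* if it has the property in Proposition 1.

For each good $i$, replace the unknowns on $\mathcal T^t$ in $B(x_i,H)$ by those of $U^\circ+Z+W_i$ on $\mathcal T^0$. This is an admissible input perturbation. Since $C_0h^\alpha\ll H$, the two problems now present the same mesh, data and unknowns at every $x\in B(x_i,H/2)$. The postprocessor returns the same value for both at these points.

All exact solutions below lie in a bounded subset of a fixed finite dimensional subspace of $C_c^\infty(D)^2$. Multiplying them by one small constant enforces the normalization of Section 2.3.

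By (L), choose a $2\times2$ matrix function $\mathbf Z$ and a vector function $W$, both annihilated by $\mathcal L$ near $x_*$, with

$$\mathbf Z(x_*)=\mathrm{Id},\qquad W(x_*)=0,\qquad\partial_1W(x_*)=(1,1)^T.$$

Take $Q$ small, and put $\delta_1=c_2\delta$ with $c_2$ a small constant.

*The state, dual state and control.* Apply Proposition 1 with $Z=0$ and $W_i=\delta_1\mathbf Z\,(1,1)^T$ for every $i$. The two exact solutions differ by at least $\delta_1/2$ in both components on $Q$. Hence, for one of the two problems, the $L^2(\Omega_0)$ error is at least

$$c\,\delta\,(NH^d)^{1/2}\simeq h^{2k+1-\alpha(k-1)+\kappa(2k-2+d/2)}.$$

Since $\kappa$ can be arbitrarily small, $s\le2k+1-\alpha(k-1)$.

*The fluxes.* Put $\delta_2=\delta_1/R$. Let $\boldsymbol c_i\in\delta_1\mathbb Z^2$ be a lattice point nearest to $\delta_2\mathbf Z(x_i)^{-1}W(x_i)$, and set

$$W_i=\delta_2W-\mathbf Z\boldsymbol c_i.$$

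Then $|W_i(x_i)|+R\|W_i\|_{C^{k+2}}\lesssim\delta_1$. Because $Q$ is small, $|\boldsymbol c_i|_\infty\le\delta_2$, and both components of $\partial_1W_i$ exceed $\delta_2/2$ on $Q$.

For $l=1,2$, let $\mathcal C_l=\delta_1\mathbb Z^2\cap[-l\delta_2,l\delta_2]^2$. Then $\#\mathcal C_2\le9\,\#\mathcal C_1$. Consider two families of problems:

- for $\boldsymbol c\in\mathcal C_1$, the solution $U^\circ+\mathbf Z\boldsymbol c$, with the mesh and perturbed input given by Proposition 1 for $Z=\mathbf Z\boldsymbol c$;
- for $\boldsymbol c'\in\mathcal C_2$, the solution $U^\circ+\delta_2W+\mathbf Z\boldsymbol c'$ on $\mathcal T^0$.

Suppose that $i$ is good for $\boldsymbol c$. Then problem $\boldsymbol c$ of the first family and problem $\boldsymbol c'=\boldsymbol c-\boldsymbol c_i$ of the second have the same output on $B(x_i,H/2)$. Their squared flux errors on this ball add up to at least $c\,\delta_2^2H^d$.

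Sum over all good pairs $(\boldsymbol c,i)$. Each pair $(\boldsymbol c',i)$ occurs at most once, and the balls are disjoint. So the squared $L^2(\Omega_0)$ errors of at most $10\,\#\mathcal C_1$ problems add up to at least $c\,\#\mathcal C_1\,N\delta_2^2H^d$. One of these errors is therefore at least

$$c\,\delta_2(NH^d)^{1/2}\simeq h^{2k+1-\alpha k+\kappa(2k+d/2)}.$$

Since $\kappa$ can be arbitrarily small, $s\le2k+1-\alpha k$. ∎

## 4 Conclusions

For smooth solutions without boundary pollution, we found the exact interior orders attainable by local postprocessing of this HDG method on quasi-uniform meshes, for $k\ge2$. With a bounded number of element layers, they are $k+2$ for the scalar variables and $k+1$ for the fluxes. The limit comes from the unseen part of the mesh. Calibration supplies that information once for all data, and then a bounded stencil gives order $2k+1$ up to a logarithm.

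The lower bound does not cover rules that use the whole mesh or that need their input to superpolynomial precision. We have not determined whether the logarithm in Theorem 1 is necessary, and we report no computations. The constants depend on $\gamma$ and $\boldsymbol\beta$. The convection dominated regime, graded meshes and accuracy up to the boundary remain to be studied.
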